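# Nearest Matrices with Prescribed Spectrum and Diagonal: a Constant-Factor Conditional Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a real symmetric matrix, we seek the nearest matrix, in Frobenius norm, with a prescribed spectrum and a prescribed diagonal. The feasible set is nonconvex. Special cases include projection onto Parseval frames with given norms, which is the computational form of the Paulsen problem.

We give a deterministic algorithm that, on every feasible instance, comes within an absolute constant factor of the optimal distance, up to an additive $\epsilon$. Its output has the required diagonal and has eigenvalues within $\epsilon$ of the required ones. Its running time is polynomial in the input size and $\log(1/\epsilon)$. The factor is independent of the dimension and of the spectrum. We also prove that there is no polynomial-time approximation scheme unless P = NP.

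The algorithm alternates conditional gradient steps with rotations in the plane of two eigenvectors. As a consequence, for real frames, the optimal order in the Paulsen problem is attained in polynomial time to any desired precision. Both the constant and the degree of the polynomial are large.

## 1 Introduction

Garber's fast conditional gradient method for the spectrahedron [7] rests on two facts. The first is that the extreme points lie on a sphere, so that a proximal step among them is a linear optimization problem. The second is a decomposition lemma: if $X=\sum_i a_ix_ix_i^\top$ and $Y$ is near $X$, then $Y$ has a decomposition most of whose weight lies on vectors near the $x_i$. The rates in [7] have since been improved to linear ones [1, 8].

The decomposition lemma is allowed to change the weights. If they must be kept, the question becomes nonconvex. The Gram matrix of a decomposition of $Y$ has the nonzero eigenvalues of $Y$ and has the weights on its diagonal. One is therefore looking for a nearby matrix with prescribed spectrum and prescribed diagonal. This paper asks how well such a matrix can be computed.

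The Schur–Horn theorem says when these matrices exist, and a sequence of Givens rotations constructs one [4], with no guarantee on its distance from a given matrix. Alternating projections and gradient flows are the usual iterative methods [6, 15], but we know of no approximation guarantee for them. Chen and Li [5] show that a small admissible change of the spectrum can be matched, at fixed diagonal, by a change of the matrix of square-root size. Their constants depend on the matrix and the dimension.

The most studied case is the Paulsen problem. Here $d$ vectors in $\mathbb R^r$ form an equal-norm Parseval frame up to relative error $\gamma$, and one asks for their squared distance to an exact such frame. This can be $\Omega(\gamma r)$ [3]. Kwok, Lau, Lee and Ramachandran [12] proved the bound $O(\gamma r^{13/2})$. Hamilton and Moitra [10] improved it to $20\gamma r^2$ and gave a polynomial-time algorithm. Ramachandran [14] obtained the optimal order in a range of parameters, and a recent preprint [16] proves the bound $3\gamma r$ for complex frames. These are worst-case bounds. They do not compare the output with the best frame for the given input.

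We prove a guarantee relative to the optimum of each instance, for every spectrum, together with a hardness result of the same form. To our knowledge this is the first polynomial-time algorithm for the problem with a dimension-free approximation factor, even for frames.

| Result | Setting | Guarantee |
|---|---|---|
| [5] | any spectrum | local bound, instance-dependent constant |
| [10] | equal-norm frames | squared distance $20\gamma r^2$, in polynomial time |
| [16] | complex equal-norm frames | squared distance $3\gamma r$ |
| Theorem 1 | real, any spectrum | $O(1)\cdot\mathrm{OPT}$, in polynomial time |
| Corollary 1 | real frames, any norms | $O(1)\cdot\mathrm{OPT}$; squared distance $O(\gamma r)$ |
| Theorem 3 | real, any spectrum | $(1+c)\cdot\mathrm{OPT}$ is NP-hard |

*Table 1: Distance guarantees. The algorithms meet the constraints to precision $\epsilon$ in time polynomial in $\log(1/\epsilon)$.*

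### 1.1 Paper organization

Section 2 fixes notation and states the problem. Section 3 presents the algorithm and the main theorem, and Section 4 contains the analysis. Section 5 proves hardness of approximation.

## 2 Preliminaries and Notation

All matrices are real. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_*$ for the nuclear norm, $X\bullet Y$ for the trace inner product, and $[K,X]=KX-XK$. The vector $\mu(X)$ lists the eigenvalues of a symmetric $X$ in non-increasing order. Projections are orthogonal, and $P^\perp=I-P$.

Fix $\lambda_1\ge\dots\ge\lambda_d$, let $\sigma_k=\lambda_1+\dots+\lambda_k$, and define
$$\mathcal O=\{X=X^\top:\mu(X)=\lambda\},\qquad \mathcal K=\operatorname{conv}\mathcal O .$$
For $\lambda=(1,0,\dots,0)$, the set $\mathcal K$ is the spectrahedron. For a projection $P$ of rank $k$, put
$$D_X(P)=\sigma_k-P\bullet X,\qquad s_k(X)=\sigma_k-\sum_{j\le k}\mu_j(X).$$

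We use the following standard facts.

- A symmetric $X$ lies in $\mathcal K$ if and only if $\operatorname{Tr}X=\sigma_d$ and $D_X(P)\ge0$ for all projections $P$. In that case $s_k(X)\ge 0$ and $s_0(X)=s_d(X)=0$.
- Let $B(X)$ be obtained from a sorted eigendecomposition of $X$ by replacing $\mu(X)$ with $\lambda$. It maximizes $X\bullet B$ over $B\in\mathcal K$ and is a nearest point of $\mathcal O$ to $X$.
- For symmetric $X,Y$, both $\|\mu(X)-\mu(Y)\|$ (Hoffman–Wielandt) and $\||X|-|Y|\|$ are at most $\|X-Y\|$.

Let $\Delta(X,Y)=\|\lambda\|^2-X\bullet Y$ and $\operatorname{var}(X)=\Delta(X,X)$. On $\mathcal K$ both are nonnegative, and $\operatorname{var}$ vanishes exactly on $\mathcal O$. We have
$$2\Delta(X,Y)=\|X-Y\|^2+\operatorname{var}(X)+\operatorname{var}(Y).\tag{1}$$
For $X\in\mathcal K$ we have $B(X)\bullet X\ge\|X\|^2$. Together with (1), this gives
$$\Delta(B(X),X)\le\operatorname{var}(X),\qquad\|\lambda-\mu(X)\|^2\le\operatorname{var}(X).\tag{2}$$
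Finally, let $\ell\in[\mu_{k+1}(X),\mu_k(X)]$, and let $X_+,X_-\succeq0$ be the positive and negative parts of $X-\ell I$. For $P$ of rank $k$,
$$D_X(P)=s_k(X)+P^\perp\bullet X_++P\bullet X_-.\tag{3}$$

### 2.1 Problem setting

The input is a symmetric matrix $A$, a spectrum $\lambda$, and a box $\mathcal Q\subset\mathbb R^d$, all rational. The problem is
$$\mathrm{OPT}=\min\{\|X-A\|:\ X\in\mathcal O,\ \operatorname{diag}X\in\mathcal Q\},\tag{4}$$
and we assume it is feasible. A one-point box prescribes the diagonal. With $\lambda\in\{0,1\}^d$ and upper bounds on the diagonal, (4) asks for the nearest incoherent subspace, in the sense used in matrix completion.

If $\lambda$ is constant, then $\mathcal O$ is a single point. Otherwise we shift and rescale so that $\sigma_d=0$ and $1/2\le\|\lambda\|\le1$. The algorithm and its analysis use this normalization and an accuracy $\epsilon\le1/2$.

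### 2.2 Frames with prescribed norms

For $q\in[0,1]^d$ whose entries sum to an integer $r$, let
$$\mathcal F_q=\{V\in\mathbb R^{r\times d}:VV^\top=I,\ \operatorname{diag}(V^\top V)=q\}.$$
Measure the infeasibility of $U\in\mathbb R^{r\times d}$ by
$$\operatorname{err}(U)=\|UU^\top-I\|_*+\|\operatorname{diag}(U^\top U)-q\|_1 .$$
In the Paulsen problem, $q_i=r/d$ and $\operatorname{err}(U)\le2\gamma r$. In the language of [7], $U$ gives a rank-one decomposition of $UU^\top/r$, and $\mathcal F_q$ is the set of decompositions of $I/r$ with weights $q/r$.

## 3 Our Approach

### 3.1 The convex relaxation and conditional gradient steps

As in [7], the squared distance between extreme points is linear in each of them. Relaxing $\mathcal O$ to $\mathcal K$ therefore produces a point $Y_0$ near $A$ with a feasible diagonal and $\operatorname{var}(Y_0)=O(\mathrm{OPT}^2)$. It remains to drive the variance to zero, keeping the diagonal and moving only $O(\sqrt{\operatorname{var}(Y_0)})$.

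The variance is concave, so conditional gradient steps of unit length do not increase it (compare [11]). They may stall, however. Moving inside a face of $\mathcal K$, as in rank reduction for semidefinite programs [13], does not suffice either, because the diagonal constraints can block every direction of a small face.

A stalled step still carries information. Its gradient is the sum of a diagonal multiplier $\Lambda$ and a normal $N$ to $\mathcal K$. A generator $K$ of rotations inside the current face commutes with $N$, and $[K,\Lambda]$ always has zero diagonal. Hence *the commutator of $K$ with the gradient is a direction that preserves the diagonal*.

### 3.2 A conditional gradient method with plane rotations

To leave room for moves in this direction, we keep the iterate as a mixture of two points of $\mathcal K$, one of them with a small weight. Creating room by a small perturbation is also the role of smoothing in [12].

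Let $\zeta>0$ be a sufficiently small absolute constant, and set
$$C=2^{34},\quad\theta=\frac1{16C},\quad\kappa=\frac1{1000d^3},\quad\tau=\frac{\zeta^2\kappa}{d^2},\quad\alpha_1=\frac\zeta d,\quad\alpha_2=\frac{\zeta\tau^2}d,\quad\eta=\zeta\alpha_2\epsilon^2 .$$
Except in iteration counts stated in terms of $d$, constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $\zeta$.

One phase starts from $Y_0\in\mathcal K$ with $\operatorname{var}(Y_0)\le\delta$, where $\epsilon^2<\delta\le1$. Its state $x=(Z,W)\in\mathcal K^2$ represents $Y(x)=(Z+\theta W)/(1+\theta)$. For $B\in\mathcal O$, define
$$F_B(x)=C\Big[\Delta(B,Z)+\tfrac12\operatorname{var}Z\Big]+\Big[\Delta(Z,W)+\tfrac12\operatorname{var}Z+\tfrac12\operatorname{var}W\Big]+\frac1C\Delta(W,Y_0).$$
The potential is $F(x)=\min_{B\in\mathcal O}F_B(x)=F_{B(Z)}(x)$. Each $F_B$ is an affine function minus the quadratic form
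$$Q(Z,W)=\tfrac C2\|Z\|^2+\tfrac12\|Z+W\|^2 .$$

**Algorithm 1 (one phase).** Set $x=(Y_0,Y_0)$ and repeat the following steps.

1. Write $x=(Z,W)$. Let $B=B(Z)$, $G=CB+(C+1)Z$, and
$$\nabla=-\nabla F_B(x)=(G+W,\ Z+W+Y_0/C).$$
2. Find $\hat x=(\hat Z,\hat W)\in\mathcal K^2$ that maximizes, to additive accuracy $\eta^4$, the function
$$(Z',W')\mapsto\nabla\bullet(Z',W')-\eta^{-1}\|\operatorname{diag}(Z'+\theta W'-Z-\theta W)\| .$$
3. If $\operatorname{var}(\hat Z)\le\delta/4$, return $Y(\hat x)$.
4. Write $\hat Z=\sum_j\mu_ju_ju_j^\top$ with $\mu=\mu(\hat Z)$. Call $k\in[d-1]$ a *cut* if
$$s_k(\hat Z)\,(\lambda_k-\lambda_{k+1}+\sqrt\delta)<\kappa\delta .$$
Separating $k$ from $k+1$ at every cut splits $[d]$ into intervals, called *blocks*. A pair $a<b$ in one block is *admissible*.
5. For each admissible pair, let $K=u_au_b^\top-u_bu_a^\top$ and $L=\lambda_a-\lambda_b+\sqrt\delta$. For both values $t=\pm\tau\sqrt\delta/L$, define $x_t=(Z_t,W_t)$ by
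$$W_t=e^{tK}We^{-tK},\qquad Z_t=Z-\theta(W_t-W)+\theta t[K,G+W],$$
and form the *candidate*
$$x'=(1-\alpha_1-\alpha_2)\,x_t+\alpha_1\hat x+\alpha_2\,(Y(x),Y(x)).$$
6. Replace $x$ by the point of least potential among $\hat x$ and the candidates.

**Theorem 1 (Main Theorem).** There is a deterministic algorithm that, given a feasible instance of (4) and $\epsilon>0$, returns a symmetric matrix $X$ with
$$\operatorname{diag}X\in\mathcal Q,\qquad\|\mu(X)-\lambda\|\le\epsilon,\qquad\|X-A\|\le2^{39}\,\mathrm{OPT}+\epsilon .$$
Its running time is polynomial in the input size and $\log(1/\epsilon)$.

This follows from a rounding guarantee.

**Theorem 2.** Let $\lambda$ be normalized and let $Y_0\in\mathcal K$. Run Algorithm 1 with $\delta=\operatorname{var}(Y_0),\operatorname{var}(Y_0)/2,\dots$ while $\delta>\epsilon^2$, starting each phase from the previous output. After $O(d^{11}\log(1/\epsilon))$ iterations in total, the result $Y\in\mathcal K$ satisfies
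$$\operatorname{var}(Y)\le\epsilon^2,\qquad\|\operatorname{diag}(Y-Y_0)\|\le\epsilon,\qquad\|Y-Y_0\|\le11C\sqrt{\operatorname{var}(Y_0)} .$$

**Corollary 1.** For every $U\in\mathbb R^{r\times d}$ and every $q$ as in Section 2.2, $\operatorname{dist}(U,\mathcal F_q)^2=O(\operatorname{err}(U))$. For rational input, one can compute $V$ with
$$\operatorname{err}(V)\le\epsilon,\qquad\|U-V\|\le O(1)\cdot\operatorname{dist}(U,\mathcal F_q)+\epsilon$$
deterministically, in time polynomial in the input size and $\log(1/\epsilon)$.

Some remarks on these statements:

- No eigenvalue gap, strict feasibility or warm start is assumed.
- Letting $\epsilon\to0$ in Theorem 2 and using compactness gives a point of $\mathcal O$ with exactly the diagonal of $Y_0$, within distance $11C\sqrt{\operatorname{var}(Y_0)}$ of $Y_0$.
- Exact solutions can be irrational, so the output of Theorem 1 needs some tolerance.
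- Each iteration solves a convex program. We have not optimized the constant or the exponent, and we do not claim that the method is practical.

## 4 Analysis

The main difficulty is that eigenvalue gaps may occur at exponentially different scales, and the multipliers in step 2 may be exponentially large. Every iteration must nevertheless decrease the potential by $\delta/\operatorname{poly}(d)$. We therefore express all estimates in the local scale $L$ of the pair being rotated.

### 4.1 Local geometry of $\mathcal K$

**Lemma 1.** Let $X\in\mathcal K$ and $\mu=\mu(X)$. For $j\le k<l$,
$$\lambda_j-\lambda_l\le d\,(\mu_j-\mu_l+2s_k(X)).\tag{5}$$
Moreover, $D_{B(X)}(P)\le d^2D_X(P)$ for every projection $P$.

*Proof.* Write $s_i=s_i(X)$. Then
$$0\le\lambda_j-\lambda_k\le\sum_{i=j}^k(\lambda_i-\lambda_k)=\sum_{i=j}^k(\mu_i-\lambda_k)+s_k-s_{j-1}\le(k-j+1)(\mu_j-\lambda_k+s_k).$$
So $\lambda_j-\lambda_k\le d(\mu_j-\lambda_k+s_k)$. Summing over $k<i\le l$ instead gives $\lambda_k-\lambda_l\le d(\lambda_k-\mu_l+s_k)$. Adding the two bounds proves (5).

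For a $k$-set $S\subset[d]$, match $[k]\setminus S$ with $S\setminus[k]$ and apply (5) to the at most $d/2$ pairs. This gives
$$\sigma_k-\sum_{i\in S}\lambda_i\le d\Big(\sum_{i\le k}\mu_i-\sum_{i\in S}\mu_i\Big)+d^2s_k\le d^2\Big(\sigma_k-\sum_{i\in S}\mu_i\Big).$$
In the common eigenbasis of $X$ and $B(X)$, the diagonal of a rank-$k$ projection is a convex combination of indicators of $k$-sets. The second claim follows. ∎

The next lemma bounds the effect of a plane rotation on each inequality defining $\mathcal K$, in terms of the slack in that inequality.

**Lemma 2.** Let $\hat Z=\sum_j\mu_ju_ju_j^\top\in\mathcal K$ be a sorted eigendecomposition. Let $a<b$, and suppose $s_k(\hat Z)\ge s>0$ for $a\le k<b$. Put $K=u_au_b^\top-u_bu_a^\top$. For every projection $P$ and every $X\in\mathcal K$,
$$\|[K,P]\|^2\le\frac{2d}s\,D_{\hat Z}(P),\tag{6}$$
$$(P\bullet[K,X])^2\le16\Big(1+\frac ds\big(\mu_a-\mu_b+\|X-\hat Z\|\big)\Big)D_{\hat Z}(P)\,D_X(P).\tag{7}$$

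*Proof.* We may assume $P$ has rank $k\in[d-1]$. Write $\hat D=D_{\hat Z}(P)$, $s_i=s_i(\hat Z)$ and $p_j=u_j^\top Pu_j$. Let
$$\rho=\min\{p_a+p_b,\ 2-p_a-p_b\},$$
so that $|p_a-p_b|\le\rho\le1$. We first show that $\rho\le d\hat D/s$.

- If $a\le k<b$, then $\hat D\ge s_k\ge s$.
- If $k\ge b$, then (3) with $\ell=\mu_{k+1}$ gives $\hat D\ge\rho\,(s_k+\mu_b-\mu_{k+1})$. Since $\lambda_{k+1}\ge\mu_{k+1}-s_k$,
$$s\le s_{b-1}=s_k+\sum_{j=b}^k(\mu_j-\lambda_j)\le d\,(s_k+\mu_b-\mu_{k+1}).$$
- If $k<a$, then (3) with $\ell=\mu_k$ gives $\hat D\ge\rho\,(s_k+\mu_k-\mu_a)$. Since $\lambda_k\le\mu_k+s_k$,
$$s\le s_a=s_k+\sum_{j=k+1}^a(\lambda_j-\mu_j)\le d\,(s_k+\mu_k-\mu_a).$$

Let $S=[K,P]$. Then $\|S\|^2=2\|P^\perp KP\|^2\le2\rho$, which proves (6).

Define $X_\pm$ and $\hat Z_\pm$ as in (3), each at its own $k$-th eigenvalue. The matrix $S$ is symmetric and traceless, and $S=SP+PS=SP^\perp+P^\perp S$. Hence
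$$-P\bullet[K,X]=S\bullet X=2\operatorname{Tr}(P^\perp X_+S)-2\operatorname{Tr}(PX_-S).$$
By Cauchy–Schwarz and (3),
$$(P\bullet[K,X])^2\le4D_X(P)\operatorname{Tr}\big(S(X_++X_-)S\big).$$
The spectral norm of $(X_++X_-)-(\hat Z_++\hat Z_-)$ is at most $2\|X-\hat Z\|$. The last trace is therefore at most
$$\|\hat Z_+^{1/2}S\|^2+\|\hat Z_-^{1/2}S\|^2+4\rho\|X-\hat Z\|.$$
Use $S=P^\perp K-KP^\perp$ in the first term and $S=KP-PK$ in the second. By (3), their sum is at most
$$2\hat D+2\|\hat Z_+^{1/2}KP^\perp\|^2+2\|\hat Z_-^{1/2}KP\|^2 .$$
These two squared norms add up to the contribution of $u_a,u_b$ to (3), with $p_a$ and $p_b$ exchanged. That is at most $\hat D+(\mu_a-\mu_b)(p_a-p_b)$. The trace is thus at most $4\hat D+2\rho(\mu_a-\mu_b)+4\rho\|X-\hat Z\|$, and (7) follows. ∎

### 4.2 Bounding the per-iteration improvement

Fix an iteration that starts from $x\in\mathcal K^2$ with $F(x)\le(2C-1)\delta$. Comparing $\hat x$ with $x$ in step 2 gives $\nabla\bullet(\hat x-x)\ge-\eta^4$, and hence
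$$F_B(\hat x)\le F(x)+\eta^4-Q(\hat x-x)\le2C\delta.\tag{8}$$
By (1), every $(Z',W')\in\mathcal K^2$ with $F_B(Z',W')\le2C\delta$ satisfies
$$\|Z'-B\|\le2\sqrt\delta,\qquad\|Z'-W'\|\le2\sqrt{C\delta},\qquad\|W'-Y_0\|\le2C\sqrt\delta.\tag{9}$$
So $B,Z,W,\hat Z,\hat W,Y_0$ and $Y(x)$ are within $O(\sqrt\delta)$ of each other. They all have variance $O(\delta)$, and $\|\lambda-\mu\|\le2\sqrt\delta$. For each such matrix $X$ and each admissible pair,
$$\big|\,\|[K,X]\|-\sqrt2(\lambda_a-\lambda_b)\big|=O(\sqrt\delta).\tag{10}$$
By the definition of a block, Lemma 2 applies to every admissible pair with $s=\kappa\delta/L$.

**Lemma 3 (the diagonal is nearly preserved).** If $x'$ is $\hat x$ or a candidate, then $\|\operatorname{diag}(Y(x')-Y(x))\|=O(\eta)$.

*Proof.* For $\hat x$, compare with $x$ in step 2 and use $\nabla\bullet(\hat x-x)=O(1)$. For a candidate, note that
$$Z_t+\theta W_t=Z+\theta W+\theta t[K,G+W].$$
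It remains to bound $\|t\operatorname{diag}[K,G+W]\|$.

Apply the minimax theorem to the norm penalty in step 2. It gives a diagonal $\Lambda$ with $\|\Lambda\|\le1/\eta$ such that $\hat x$ maximizes the Lagrangian over $\mathcal K^2$ to accuracy $\eta^4$. The Lagrangian is separable, so $\hat Z$ maximizes $N\bullet Z'$ over $\mathcal K$ to that accuracy, where $N=G+W-\Lambda$.

Write $N=\nu_dI+\sum_{k<d}(\nu_k-\nu_{k+1})P_k$, where $\nu=\mu(N)$ and $P_k$ projects onto $k$ leading eigenvectors. Near-optimality says that $\sum_k(\nu_k-\nu_{k+1})D_{\hat Z}(P_k)\le\eta^4$. By Cauchy–Schwarz and (6),
$$\|t[K,N]\|^2\le\frac{\tau^2\delta}{L^2}\,(\nu_1-\nu_d)\,\frac{2dL}{\kappa\delta}\,\eta^4=O(\eta^2).$$
Here we used $\nu_1-\nu_d=O(1/\eta)$, $L\ge\eta$ and $2d\tau^2\le\kappa$. Since $\operatorname{diag}[K,\Lambda]=0$, the lemma follows. ∎

**Lemma 4 (feasibility).** Every candidate $x'=(Z',W')$ lies in $\mathcal K^2$.

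*Proof.* The matrix $W'$ is a convex combination of points of $\mathcal K$, and $Z'$ has the correct trace. Fix a projection $P$, omit it from the notation, and write $\hat D=D_{\hat Z}$. We must show $D_{Z'}\ge0$.

By (9) and (10), the matrices $Z$, $B$ and $W_\omega=e^{\omega K}We^{-\omega K}$, for $|\omega|\le\pi$, are within $O(L)$ of $\hat Z$. For each such $X$, (7) gives
$$|P\bullet[K,X]|\le\Gamma\sqrt{\hat DD_X},\qquad\text{where }1\le\Gamma=O\big(L\sqrt{d/(\kappa\delta)}\big).$$
Let $h=|t|\Gamma=O(\tau\sqrt{d/\kappa})$. Write
$$Z_t=Z+\theta t[K,G]-\theta E_t,\qquad E_t=W_t-W-t[K,W].\tag{11}$$
Lemma 1 gives $D_B\le d^2D_Z$, and $\theta(C+1)\le1/8$. Hence
$$|P\bullet\theta t[K,G]|\le dh\sqrt{\hat DD_Z}\le D_Z+\tfrac14d^2h^2\hat D .$$

To bound the remainder, let $g(\omega)=D_{W_\omega}$. This is a nonnegative trigonometric polynomial of degree at most two, and $|g'|\le\Gamma\sqrt{\hat Dg}$. Integrating gives $\sqrt g\le\sqrt{D_W}+2\Gamma\sqrt{\hat D}$ on $[-\pi,\pi]$. Bernstein's inequality gives $\max|g''|\le2\max|g'|$. By Taylor's theorem,
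$$|P\bullet E_t|\le t^2\max|g'|\le h^2\Big(\sqrt{\hat DD_W}+2\hat D\Big).$$
Therefore $D_{Z_t}\ge-d^2h^2\hat D-\theta h^2\sqrt{\hat DD_W}$. Also $D_{Y(x)}\ge\theta D_W/2$, so
$$D_{Z'}\ge(\alpha_1-d^2h^2)\hat D+\tfrac12\theta\alpha_2D_W-\theta h^2\sqrt{\hat DD_W}.$$
For small $\zeta$ we have $d^2h^2=O(\zeta^4\kappa/d)\le\alpha_1/2$ and $h^4=O(\zeta^4\tau^2/d^2)\le\alpha_1\alpha_2$. The right-hand side is then nonnegative by the AM–GM inequality. ∎

To find a good pair, we average over all admissible ones. Write $K_{ab}$ for the generator of the pair $(a,b)$, and define a seminorm on symmetric matrices by
$$\|X\|_\circ^2=\sum_{\text{blocks }J}\ \frac1{2|J|}\sum_{a<b\text{ in }J}\|[K_{ab},X]\|^2 .$$
The weights sum to at most $d$. Since $\|[K_{ab},X]\|^2\le4\|Xu_a\|^2+4\|Xu_b\|^2$, we have
$$\|X\|_\circ\le\sqrt2\,\|X\|.\tag{12}$$
This bound has no dimension factor, which is why the approximation factor is constant.

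**Lemma 5.** If $\operatorname{var}(\hat Z)>\delta/4$ and $\|Z-\hat Z\|\le\kappa\sqrt\delta/2$, then $\|B\|_\circ\ge\sqrt\delta/3$.

*Proof.* Let $\bar\lambda$ be obtained by averaging $\lambda$ on each block, and let $V=\|\lambda-\bar\lambda\|^2$. Completing a square and summing by parts gives
$$\operatorname{var}(\hat Z)=2\lambda^\top(\lambda-\mu)-\|\lambda-\mu\|^2\le V+2\sum_{\text{cuts }k}s_k(\hat Z)(\bar\lambda_k-\bar\lambda_{k+1}).$$
Since $\bar\lambda_k-\bar\lambda_{k+1}\le\lambda_k-\lambda_{k+1}+2\sqrt V$, each summand is at most $\kappa\delta+2\kappa\sqrt{\delta V}\le\kappa(2\delta+V)$. It follows that $\sqrt V\ge0.49\sqrt\delta$.

Next we show that $B$ nearly respects the blocks. Let $v_l$ be the sorted common eigenvectors of $Z$ and $B$. The matrix $T_{jl}=(u_j^\top v_l)^2$ is doubly stochastic, and $\|Z-\hat Z\|^2=\sum_{j,l}T_{jl}(\mu_j-\mu_l(Z))^2$. By Hoffman–Wielandt and the triangle inequality, $\sum_{j,l}T_{jl}(\mu_j-\mu_l)^2\le\kappa^2\delta$.

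Let $\chi^2$ be the sum of $T_{jl}(\lambda_j-\lambda_l)^2$ over $j,l$ in different blocks. Two such indices are separated by a cut $k$, and $s_k(\hat Z)<\kappa\sqrt\delta$ there. So (5) gives $\chi\le3d^{3/2}\kappa\sqrt\delta$. With $B_{jl}=u_j^\top Bu_l$, every cut $k$ satisfies
$$0\le\sigma_k-\sum_{j\le k}B_{jj}=\sum_{l\le k<j}T_{jl}(\lambda_l-\lambda_k)+\sum_{j\le k<l}T_{jl}(\lambda_k-\lambda_l)\le\sqrt d\,\chi .$$
Hence the vector $\bar b$ of block averages of $(B_{jj})_j$ satisfies $\|\bar b-\bar\lambda\|\le d\chi$. Apply Hoffman–Wielandt to $B$ and $\sum_j\bar\lambda_ju_ju_j^\top$ to get
$$\sqrt V\le\Big(\sum_j\|(B-\bar b_jI)u_j\|^2\Big)^{1/2}+d\chi .$$
A singleton block $\{j\}$ contributes at most $\|(B-\lambda_jI)u_j\|^2=\sum_lT_{jl}(\lambda_l-\lambda_j)^2$ to the sum. All singletons together contribute at most $\chi^2$. For the other blocks, use
$$\|[K_{ab},B]\|^2=2(B_{aa}-B_{bb})^2+8B_{ab}^2+2\sum_{l\ne a,b}(B_{al}^2+B_{bl}^2).$$
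Summing over pairs shows that they contribute at most $2\|B\|_\circ^2$. Thus
$$0.49\sqrt\delta\le\sqrt2\|B\|_\circ+(d+1)\chi\le\sqrt2\|B\|_\circ+0.006\sqrt\delta ,$$
which proves the lemma. ∎

**Lemma 6 (progress).** If the iteration does not return in step 3, then step 6 decreases $F$ by at least $\alpha_2\delta$.

*Proof.* Suppose $F(\hat x)>F(x)-\alpha_2\delta$, since otherwise we are done. By (8), $Q(\hat x-x)\le2\alpha_2\delta$. In particular $\|Z-\hat Z\|\le\kappa\sqrt\delta/2$, so Lemma 5 applies.

*The gain from one pair.* Put
$$m=\|[K,G]\|/C,\qquad w=\|[K,W]\|,\qquad y=\|[K,Y_0]\| .$$
The matrices $B$ and $Z$ have equally ordered eigenvalues in a common eigenbasis, so $[K,B]\bullet[K,Z]\ge0$. Hence $m\ge\max\{\|[K,B]\|,\|[K,Z]\|\}$.

Since $\|W_t\|=\|W\|$, expanding $F_B$ gives
$$\begin{aligned}F_B(x)-F_B(x_t)={}&(G+W)\bullet(Z_t-Z)+(Z+Y_0/C)\bullet(W_t-W)\\&+(Z_t-Z)\bullet(W_t-W)+\tfrac{C+1}2\|Z_t-Z\|^2 .\end{aligned}$$
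Average over the two signs of $t$, and let $\bar E=(W_t+W_{-t})/2-W$. The first line becomes $(Z+Y_0/C-\theta G-\theta W)\bullet\bar E$. For symmetric $X$,
$$X\bullet\bar E=-\tfrac12(e^{tK}Xe^{-tK}-X)\bullet(W_t-W).$$
So $|X\bullet\bar E|\le t^2w\|[K,X]\|/2$ and $W\bullet\bar E\le0$. The averaged first line is therefore at least $-\frac12t^2w\,(\frac{17}{16}m+y/C)$.

For the second line, use (11) with $\|\theta[K,G]\|=m/16$, $\|E_t\|\le t^2w$ and $|t|\le1$. Its two terms are at least $-t^2(mw/16+\theta w^2)$ and $t^2(Cm^2/1024-\theta w^2)$. Thus one of the two signs satisfies
$$F_B(x)-F_B(x_t)\ge t^2\varphi,\qquad\varphi=\frac{Cm^2}{1024}-mw-\frac{wy}{2C}-2\theta w^2 .$$

*Choosing the pair.* Let $M=\|G\|_\circ/C$. Then $M\ge\|Z\|_\circ$ and $M\ge\|B\|_\circ\ge\sqrt\delta/3$. By (9) and (12),
$$\|W\|_\circ\le9\sqrt C\,M,\qquad\|Y_0\|_\circ\le9CM .$$
By Cauchy–Schwarz, the weighted sum of $\varphi$ over admissible pairs is at least
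$$\Big(\frac C{1024}-50\sqrt C-11\Big)M^2\ge10M^2\ge M^2+\delta .$$
The weighted sum of $m^2$ is $M^2$, so some pair has $\varphi\ge m^2+\delta/d$. By (10), $L=O(m+\sqrt\delta)$. For this pair and the better sign,
$$F_B(x)-F_B(x_t)=\Omega(t^2L^2/d)=\Omega(\tau^2\delta/d).$$

*The cost of mixing.* Let $p_0=x_t$, $p_1=\hat x$, $p_2=(Y(x),Y(x))$ and $\alpha_0=1-\alpha_1-\alpha_2$. Since $F_B$ is quadratic,
$$F_B(x')=\sum_i\alpha_iF_B(p_i)+\sum_{i<j}\alpha_i\alpha_jQ(p_i-p_j).$$
By (10), $\|x_t-x\|=O(|t|L)=O(\tau\sqrt\delta)$, so $Q(p_0-p_1)=O(\tau^2\delta)$. By (1) and (9), $F_B(p_2)$ and both values $Q(p_i-p_2)$ are $O(\delta)$. Using (8) and $\alpha_1\tau^2=\alpha_2$, we obtain
$$F(x')\le F_B(x')\le F(x)-\Omega(\tau^2\delta/d)+O(\alpha_2\delta).$$
As $\alpha_2=\zeta\tau^2/d$, this is at most $F(x)-\alpha_2\delta$ for small $\zeta$. ∎

### 4.3 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* By (2), a phase starts with $F\le(3C/2+3)\delta\le(2C-1)\delta$. Lemmas 4 and 6 preserve the assumptions of Section 4.2. Since $F\ge0$, the phase ends within $O(1/\alpha_2)$ iterations. By (8) and (9), its output $Y=Y(\hat x)$ satisfies
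$$\operatorname{var}(Y)\le\operatorname{var}(\hat Z)+2\theta\Big(\Delta(\hat Z,\hat W)+\tfrac12\operatorname{var}\hat W\Big)\le\frac\delta4+4\theta C\delta=\frac\delta2,$$
and it is within $3C\sqrt\delta$ of the input to the phase.

These distances form a geometric series with sum at most $11C\sqrt{\operatorname{var}(Y_0)}$. There are $O(\log(1/\epsilon))$ phases, and $1/\alpha_2=O(d^{11})$. By Lemma 3, the diagonal moves by $O(\eta\log(1/\epsilon)/\alpha_2)=O(\zeta\epsilon^2\log(1/\epsilon))\le\epsilon$ in total. ∎

*Proof of Theorem 1.* Let $A'=B(A)$ and let $X^*$ solve (4). Then $\|A-A'\|\le\mathrm{OPT}$, so $\Delta(A',X^*)=\frac12\|A'-X^*\|^2\le2\,\mathrm{OPT}^2$.

Let $Y_0$ maximize $A'\bullet Y-\eta^{-1}\operatorname{dist}(\operatorname{diag}Y,\mathcal Q)$ over $\mathcal K$ to accuracy $\eta^4$. Comparing with $X^*$ and using (1) gives
$$\|A'-Y_0\|^2+\operatorname{var}(Y_0)\le4\,\mathrm{OPT}^2+2\eta^4,\qquad\operatorname{dist}(\operatorname{diag}Y_0,\mathcal Q)=O(\eta).$$
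Apply Theorem 2 to $Y_0$, and obtain $X$ by clipping the diagonal of the result to $\mathcal Q$. By (2),
$$\|\mu(X)-\lambda\|=O(\epsilon),\qquad\|X-A\|\le(22C+3)\,\mathrm{OPT}+O(\epsilon).$$
Since $22C+3<2^{39}$, rescaling $\epsilon$ gives the stated guarantee.

It remains to account for finite precision. Among traceless matrices, $\mathcal K$ lies between the balls of radii $1/(2d^2)$ and $1$ about the origin. An approximate eigendecomposition gives a weak separation oracle for it. The ellipsoid method [9] therefore solves the convex programs in polynomial time. Shrinking slightly toward the origin and rounding yields nearby rational points of $\mathcal K$ of polynomial bit size. We round $\hat x$ and the new state in this way in every iteration.

To obtain an eigendecomposition, run Jacobi's method with rational rotations and discard the remaining off-diagonal entries. In polynomial time, this replaces a matrix by an exponentially close one with an exact rational eigendecomposition. Discarding off-diagonal entries preserves membership in $\mathcal K$, by Schur's theorem. Apply this to $A$, $Z$ and $\hat Z$ with error $O(\eta^6)$. If step 2 is solved to accuracy $\eta^4/2$, it remains accurate to $\eta^4$ after these replacements.

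Finally, compute the candidates and their potentials to accuracy $\eta$. The potential is $O(1)$-Lipschitz, so these errors change it and the diagonal by $O(\eta)$ per iteration. The decrease in Lemma 6 remains at least $\alpha_2\delta/2$, and the proof of Theorem 2 is unchanged. ∎

### 4.4 Proof of Corollary 1

Let $\lambda$ consist of $r$ ones and $d-r$ zeros, so that $\mathcal K=\{0\preceq Z\preceq I:\operatorname{Tr}Z=r\}$. The distance bound in Theorem 2 is invariant under our normalization.

Let $U_0$ be a polar factor of $U$, which is a nearest matrix with orthonormal rows, and let $P=U_0^\top U_0$. Every $V$ with orthonormal rows satisfies $\|V^\top V-P\|\le2\|V-U_0\|$. Conversely, let $P'$ be a rank-$r$ projection at principal angles $\phi_i$ from $P$. Aligning principal vectors gives $V$ with $V^\top V=P'$ and
$$\|V-U_0\|^2=2\sum_i(1-\cos\phi_i)\le2\sum_i\sin^2\phi_i=\|P'-P\|^2.\tag{13}$$
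For the algorithmic claim, apply Theorem 1 with $A=P$, $\mathcal Q=\{q\}$ and accuracy $\epsilon/\operatorname{poly}(d)$. Here $\mathrm{OPT}\le4\operatorname{dist}(U,\mathcal F_q)$. Take $P'=B(X)$ and use (13).

For the distance bound, let $p=\operatorname{diag}P$. The singular value decomposition gives $\|U-U_0\|^2\le\|UU^\top-I\|_*=\|U^\top U-P\|_*$, and hence $\|p-q\|_1\le\operatorname{err}(U)$. Put $m_i=\min\{p_i,q_i\}$. With the convention $0/0=1$, define diagonal contractions by
$$E_{ii}=\sqrt{m_i/p_i},\qquad H_{ii}=\sqrt{(1-q_i)/(1-m_i)} .$$
Let $S=I-EPE$ and $Y_0=I-HSH$. Then $0\preceq Y_0\preceq I$ and $\operatorname{diag}Y_0=q$. Moreover,
$$\sqrt{\Delta(P,Y_0)}=\|S^{1/2}HP\|\le\|S^{1/2}P\|+\|S^{1/2}(I-H)\| .$$
The two terms satisfy
$$\|S^{1/2}P\|^2=r-\|PEP\|^2\le2\,(r-P\bullet E)\le\|p-q\|_1,$$
$$\|S^{1/2}(I-H)\|^2=\sum_i\big(\sqrt{1-m_i}-\sqrt{1-q_i}\big)^2\le\tfrac12\|p-q\|_1 .$$
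So $\Delta(P,Y_0)\le3\operatorname{err}(U)$. By (1) and the limiting form of Theorem 2, some projection $P'$ with diagonal $q$ satisfies $\|P'-P\|^2=O(\operatorname{err}(U))$. Now apply (13). ∎

## 5 Hardness of Approximation

**Theorem 3.** There is an absolute constant $c>0$ such that, unless P = NP, no polynomial-time algorithm achieves the guarantee of Theorem 1 with $1+c$ in place of $2^{39}$. This holds even when $\mathcal Q$ is a single point.

*Proof.* For some $c_1>0$, it is NP-hard to estimate the maximum cut of a cubic graph on $n$ vertices within $c_1n$ [2]. By treating components separately, we may assume that the graph is connected and large. Let $\mathcal L$ be its Laplacian. We first encode the maximum cut in an auxiliary problem, and then reduce that problem to (4).

*Construction.* Let $S\ge16$ be a constant power of four. Let $H$ be an $S\times S$ orthogonal matrix with entries $\pm S^{-1/2}$ and a positive first row. Give each vertex $v$ exactly $S$ slots, three of which are its edges. Define an orthonormal basis $\{f_{v,s},g_{v,s}\}$ of $\mathbb R^d$, where $d=2Sn$, as follows. A slot that is not an edge gets two coordinate vectors of its own. An edge $e=uv$ gets four coordinates of its own, on which
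$$f_{u,e}=\tfrac12(1,1,1,1),\qquad g_{u,e}=\tfrac12(1,1,-1,-1),$$
$$f_{v,e}=\tfrac12(1,-1,1,-1),\qquad g_{v,e}=\tfrac12(1,-1,-1,1).$$
Put $\tilde f_{v,j}=\sum_sH_{js}f_{v,s}$ and $\tilde g_{v,j}=\sum_sH_{js}g_{v,s}$. Split $\mathbb R^d$ into the planes $\operatorname{span}(\tilde f_{v,1},\tilde g_{v,1})$ and the lines spanned by the other $\tilde f_{v,j}$ and $\tilde g_{v,j}$. Let $\Pi_1,\Pi_2,\dots$ be the projections onto these subspaces, and write $X_{\rm blk}=\sum_i\Pi_iX\Pi_i$.

Call a symmetric $X$ *valid* if $\operatorname{diag}X=0$, its compression to each line is zero, and its compression to each plane has eigenvalues $\pm1$. The compression to the plane of $v$ is then $\begin{pmatrix}y_v&x_v\\x_v&-y_v\end{pmatrix}$ with $x_v^2+y_v^2=1$. Let $\omega$ be the least value of $\|X\|^2$ over valid $X$.

*Computing $\omega$.* Fix $x,y$ and write $X$ in the basis $\{f_{v,s},g_{v,s}\}$. The $ff$ block of $v$ has trace $y_v$, carried by its three edge slots, and its entries sum to $Sy_v$. Its squared norm is therefore at least $(4/3-1/S)y_v^2$. Equality holds with entries $y_v/3$ on those three diagonal positions and $y_v/S$ off the diagonal. The same applies to the $gg$ block, with $-y_v$.

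The entries of the $fg$ block of $v$ sum to $Sx_v$. On an edge $e=uv$, testing $\operatorname{diag}X=0$ against $(1,1,-1,-1)$ gives
$$f_{u,e}^\top Xg_{u,e}+f_{v,e}^\top Xg_{v,e}=0 .$$
The other $h=S^2-3$ entries of each $fg$ block are free. In the least-norm solution they equal $\pi_v$, and $f_{v,e}^\top Xg_{v,e}=(\pi_v-\pi_u)/2$, where $(hI+\mathcal L/2)\pi=Sx$. These minimizing blocks, with their transposes and with zeros elsewhere, form a valid matrix. Hence
$$\omega=\min_{x\in[-1,1]^n}\ 2\Big(\frac43-\frac1S\Big)(n-\|x\|^2)+2S^2x^\top(hI+\mathcal L/2)^{-1}x .$$
Since $S^2/h<4/3-1/S$, the objective is concave, so it is minimized at a sign vector. For a sign vector, $x^\top\mathcal Lx$ is four times the size of its cut. Using $0\preceq\mathcal L\preceq6I$, we get
$$0\le\frac\omega{2S^2}-\Big(\frac nh-\frac{2\,\mathrm{maxcut}}{h^2}\Big)\le\frac{9n}{h^3}.\tag{14}$$

*Correcting compressions.* There is a linear map $\mathcal R$, of norm at most some polynomial $p(d)\ge1$, that sends each traceless symmetric $E=E_{\rm blk}$ to a symmetric matrix with
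$$\operatorname{diag}\mathcal R(E)=0,\qquad\mathcal R(E)_{\rm blk}=E .$$
To construct it, realize the off-diagonal entry of each plane by a single $fg$ entry between different slots. Take the $ff$ and $gg$ blocks of $E$. Since $H_{js}^2=1/S$, the diagonal of each block can be replaced by any diagonal with the same trace without changing the compressions. Choose these diagonals to be supported on edge slots, with the four entries of each edge summing to zero. This asks for a flow whose divergence at $v$ is the sum of the two traces at $v$. The traces sum to zero, so such a flow exists on a spanning tree.

*The instance of (4).* Let $\epsilon=1/(d\,p(d))$, and let $M$ be a sufficiently large polynomial in $d$. Put $A=\sum_iiM\,\Pi_i$ and $\mathcal Q=\{\operatorname{diag}A\}$. Let $\lambda$ contain $iM$ for each line and $iM\pm1$ for each plane.

For symmetric $X$, let $T=\sum_{i\ne j}\Pi_iX\Pi_j/((i-j)M)$. It is antisymmetric, and $[T,A]=X_{\rm blk}-X$. Thus $e^T(A+X)e^{-T}=A+X_{\rm blk}+O(\|X\|^2/M)$. For $\|X\|\le d$, our choice of $M$ gives
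$$\|\mu(A+X)-\mu(A+X_{\rm blk})\|\le\epsilon.\tag{15}$$
All perturbations $X$ below have norm at most $d$, since $\omega\le3n$.

Let $X^*$ attain $\omega$, and write $A+X^*_{\rm blk}=\sum_i\lambda_iw_iw_i^\top$. For $z\in\mathbb R^d$ with zero sum and $\|z\|\le\epsilon$, put $X(z)=X^*+\mathcal R(\sum_iz_iw_iw_i^\top)$. By (15),
$$\mu(A+X(z))=\lambda+z+e(z),$$
where $e$ is continuous, has zero sum and has norm at most $\epsilon$. Brouwer's theorem gives a fixed point of $-e$. So the instance is feasible, and $\mathrm{OPT}\le\sqrt\omega+1/d$.

Conversely, suppose the algorithm returns $A+X$. Then $\operatorname{diag}X=0$, and (15) gives $\|\mu(A+X_{\rm blk})-\lambda\|\le2\epsilon$. Correcting the eigenvalues of the blocks through $\mathcal R$ makes $X$ valid, so $\|X\|\ge\sqrt\omega-2/d$.

An algorithm with factor $1+c$ therefore estimates $\omega$ with relative error $O(c+1/d)$. By (14), it estimates the maximum cut within $O\big((c+1/d)h+1/h\big)\,n$. Choosing $S$ large and then $c$ small makes this less than $c_1n$ for all large $n$. ∎
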